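# A Short Correctness Proof for Linear Programs that Bound Queries in Quasi-Markovian Structural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interventional probabilities in quasi-Markovian Structural Causal Models when only the distribution of the endogenous variables is known. Arroyo et al. (2025) gave an algorithm that builds a succinct linear objective for such a query, and their main theorem states that the resulting program yields tight bounds. Their proof uses two rules of the do-calculus, the backdoor criterion and graph moralization. We prove the theorem without these tools. Attaching a coin to the exogenous parent of the treatment places the observational and interventional regimes in one model with the original graph, where a single use of d-separation suffices. The argument also shows that one of the algorithm's two separation tests is redundant.

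## 1 Introduction

A Structural Causal Model (SCM) computes endogenous variables from random exogenous ones by deterministic mechanisms. Many exogenous distributions may fit the same observations and yet disagree on the effect of an intervention. One then asks for *tight* bounds, that is, the smallest and largest effects among the models that fit. We consider *quasi-Markovian* SCMs, in which no endogenous variable has two exogenous parents.

Several lines of work turn this question into an optimization problem. Balke and Pearl (1997) used linear programming for trials with imperfect compliance, and Sachs et al. (2023) did so for a wider class of graphs. Zhang et al. (2022) and Duarte et al. (2024) treated general discrete models by polynomial programming. For quasi-Markovian SCMs, Zaffalon et al. (2024) showed that the data constrain each exogenous distribution separately and linearly. Shridharan and Iyengar (2023) reduced the degree of the objective to the number of intervened confounded components. Bellot (2026) gave a graphical criterion for linearity that allows two hidden causes per component.

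Closest to this paper is the work of Arroyo et al. (2025). Their algorithm inserts observed conditional probabilities into the objective, which can make it exponentially shorter. Their Theorem 1 states that the bounds remain tight, and theirs is the only earlier proof of it that we know. That proof applies Rules 2 and 3 of the do-calculus in two mutilated graphs, invokes the backdoor criterion, and finds separating sets in a moralized ancestral graph.

We give a simpler proof. After recalling the feasible region (Section 3), we observe that three of the algorithm's four cases follow directly from the definition of an SCM. The fourth follows from one conditional independence in the original graph (Section 4). The separating set that the algorithm needs can always be taken to be all earlier endogenous variables.

Treating an intervention as a random variable is an old idea (Pearl, 1993, 1994; Spirtes et al., 1993; Dawid, 2002). In particular, Pearl (1994, Equation (8)) noted that acting and observing agree when the treatment separates its parents from the outcome, and related this to the backdoor condition. Our Lemmas 1 and 2(b) are variants of those observations, and Lemma 2(a) is a relative of the ordered local Markov property (Richardson, 2003). Our contribution is to store the intervention variable *inside* the exogenous parent of the treatment, so that a test the algorithm already performs justifies its hardest step at once.

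## 2 Background

Capital letters denote variables, boldface denotes sets, and lowercase letters denote values. All variables take finitely many values, and the assignments within a formula agree with each other. The bracket $[\![\theta]\!]$ is 1 if $\theta$ holds and 0 otherwise.

An SCM has an acyclic directed graph $\mathcal G$ over endogenous variables $\mathbf V$ and mutually independent exogenous roots. Each $V\in\mathbf V$ takes the value $f_V(\pi)$, where $\pi$ is the value of its parents $\mathrm{Pa}(V)$. The intervention $\mathrm{do}(X=x)$ replaces $f_X$ by the constant $x$. We write $P$ for the distribution of the SCM and $P_x$ for its distribution after the intervention. The graph $\mathcal G_{\underline X}$ is $\mathcal G$ without the edges leaving $X$.

A path is *active* given $\mathbf T$ if its inner non-colliders lie outside $\mathbf T$ and each of its colliders lies in $\mathbf T$ or has a descendant there. The set $\mathbf T$ *d-separates* two nodes outside it if no path between them is active. In any SCM, two nodes that are d-separated by $\mathbf T$ are independent given $\mathbf T$ (Lauritzen et al., 1990).

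In a quasi-Markovian SCM we may assume that each endogenous variable has exactly one exogenous parent, by adding constant parents where needed. The children of an exogenous variable $U_{\mathbf C}$ form a confounded component, or *c-component*, $\mathbf C$. Independence of the exogenous variables gives

$$
P(\mathbf v)=\prod_{\mathbf C}Q_{\mathbf C},\qquad
Q_{\mathbf C}=\sum_u P(U_{\mathbf C}=u)\prod_{V\in\mathbf C}[\![f_V(\pi)=v]\!].\tag{1}
$$

For $V\in\mathbf C$, let $\mathbf W_V$ consist of the members of $\mathbf C$, and their endogenous parents, that precede $V$ in a fixed topological order. Tian (2002) showed that

$$
Q_{\mathbf C}=\prod_{V\in\mathbf C}P(v\mid\mathbf w_V)\tag{2}
$$

whenever these conditional probabilities are defined. Arroyo et al. also take this identity as background. The Supplementary Material contains its short proof, so the soundness of d-separation is the only result we use without proof.

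## 3 Describing the Feasible Region

Fix a quasi-Markovian graph, its mechanisms (canonical or not), and an input distribution $\widehat P(\mathbf V)$. A *model* is a choice of exogenous distributions, and it is *compatible* if $P(\mathbf V)=\widehat P(\mathbf V)$. Like the original theorem, ours presupposes that a compatible model exists and that the conditional probabilities of $\widehat P(\mathbf V)$ used in the constraints and the objective are defined. No further positivity is needed.

The query is $P_x(\mathbf y)$, where $\mathbf Y\subseteq\mathbf V\setminus\{X\}$. Let $U$ be the exogenous parent of $X$, and let $\mathbf C^*$ be the c-component of $X$. Let $\mathcal P$ be the polytope of distributions $p$ on the values of $U$ such that

$$
\sum_u p(u)\prod_{V\in\mathbf C^*}[\![f_V(\pi)=v]\!]=\prod_{V\in\mathbf C^*}\widehat P(v\mid\mathbf w_V)\tag{3}
$$

for every assignment to $\mathbf C^*$ and its endogenous parents. These are the constraints used by Arroyo et al. The analogous constraints for other c-components are feasible and do not involve $p$.

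We recall two known consequences of (1) and (2) (Zaffalon et al., 2024; Shridharan and Iyengar, 2023).

First, *$\mathcal P$ is exactly the set of distributions of $U$ in compatible models.* Every compatible model satisfies (3), by (2). Conversely, replacing the distribution of $U$ in a compatible model by any $p\in\mathcal P$ changes no factor $Q_{\mathbf C}$, so the model remains compatible.

Second, leaving $u$ unsummed in (1) shows that every compatible model satisfies $P(\mathbf v,u)=P(u)\widehat P(\mathbf v\mid u)$, where

$$
\widehat P(\mathbf v\mid u):=\prod_{V\in\mathbf C^*}[\![f_V(\pi)=v]\!]\prod_{V\notin\mathbf C^*}\widehat P(v\mid\mathbf w_V).\tag{4}
$$

We define $\widehat P(y\mid\mathbf s,u)$ by marginalizing and conditioning (4), with $0/0=0$. This number does not involve $p$, and $P(y,\mathbf s,u)=\widehat P(y\mid\mathbf s,u)P(\mathbf s,u)$ in every compatible model.

## 4 Exploiting a Coin Toss

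We now state the algorithm of Arroyo et al. Fix any topological order of $\mathcal G$ in which $X$ and its descendants come after all other nodes, and set $\mathbf Y_0=\mathbf Y$. While $\mathbf Y_t$ is nonempty, select its last variable $Y_t$, put $\mathbf Y_{t+1}=(\mathbf Y_t\cup\mathbf Z_t)\setminus\{Y_t\}$, and output

$$
P_x(\mathbf y_t)=\sum_{\mathbf z_t}k_t\,P_x(\mathbf y_{t+1}).\tag{5}
$$

The empty assignment has probability 1. The set $\mathbf Z_t$ and the factor $k_t$ are as follows.

**C1: $Y_t=U$.** Take $\mathbf Z_t=\emptyset$ and $k_t=p(u)$.

**C2: $Y_t$ is endogenous and does not descend from $X$.** Take $\mathbf Z_t=\emptyset$ and $k_t=\widehat P(y_t\mid\mathbf y_{t+1})$.

**C3: $Y_t$ descends from $X$ and lies in $\mathbf C^*$.** Take $\mathbf Z_t=\mathrm{Pa}(Y_t)\setminus(\mathbf Y_t\cup\{X\})$ and $k_t=[\![f_{Y_t}(\pi)=y_t]\!]$, with $X$ set to $x$.

**C4: $Y_t$ descends from $X$ and lies outside $\mathbf C^*$.** Choose a set $\mathbf S_t$ of endogenous predecessors of $Y_t$, containing $\mathbf Y_t\setminus\{Y_t,U\}$ but not $X$, such that

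- (i) $\mathbf S_t$ d-separates $Y_t$ from $X$ in $\mathcal G_{\underline X}$, and
- (ii) $\mathbf S_t\cup\{X\}$ d-separates $Y_t$ from $U$ in $\mathcal G$.

Take $\mathbf Z_t=\mathbf S_t\setminus\mathbf Y_t$ and $k_t=\widehat P(y_t\mid x,\mathbf s_t)$.

The cases are exhaustive, because no step adds $X$ or an exogenous variable other than $U$. Substituting each output into the preceding one gives the objective $L(p)$.

This statement makes explicit two points that the original description leaves implicit. The following examples explain them.

**Example 1.** The original proof uses the fact that descendants of $X$ are selected first, and this cannot be dropped. Let $U,U'$ be fair bits, with $X=U$, $A=U'$ and $B=X\oplus U'$. Take $\mathbf Y=\{A,B\}$ and $x=0$. Applying C2 to $A$ first would evaluate $P_x(A=0,B=0)$ as $\widehat P(A=0\mid B=0)\,P_x(B=0)=1/4$. The true value is $1/2$. $\Box$

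**Example 2.** Case C2 may condition on $U$, and we then read its factor through (4). Suppose that $U$ is a parent of $X$, $A$ and $Y$, and that the other edges are $X\to Y\leftarrow A$. For the target $Y$, case C3 gives $\mathbf Y_1=\{A,U\}$. Case C2 then asks for $\widehat P(a\mid u)=[\![f_A(u)=a]\!]$, and C1 completes the objective:

$$
L(p)=\sum_{a,u}[\![f_Y(x,a,u)=y]\!]\,[\![f_A(u)=a]\!]\,p(u).\qquad\Box
$$

We turn to correctness.

**Theorem 1** (Arroyo et al., 2025). *A set $\mathbf S_t$ as required in C4 always exists. Whichever such sets are chosen, the algorithm stops, $L$ is linear in $p$, and*

$$
\{L(p):p\in\mathcal P\}=\{P_x(\mathbf y):\text{the model is compatible}\}.
$$

*Hence minimizing and maximizing $L$ over $\mathcal P$ gives tight bounds.*

We use two lemmas.

**Lemma 1.** *Let $Y\in\mathbf V$, and suppose that $\mathbf T\subseteq\mathbf V\setminus\{Y\}$ d-separates $Y$ from $U$ in $\mathcal G$. In any model with $P(\mathbf t)>0$,*

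$$
P_x(y,\mathbf t,u)=P(y\mid\mathbf t)\,P_x(\mathbf t,u).
$$

**Lemma 2.** *(a) If $Y\in\mathbf V\setminus\mathbf C^*$, then the set $\mathbf B$ of its endogenous predecessors in any topological order d-separates $Y$ from $U$. (b) In C4, condition (ii) implies condition (i).*

*Proof of Lemma 1.* Replace $U$ by the pair $(U,I)$, where $I$ is a fair coin independent of all exogenous variables. Let $X$ follow $f_X$ when $I=0$ and equal $x$ when $I=1$. All other mechanisms ignore $I$. This is an SCM *with the same graph $\mathcal G$*, so by d-separation its distribution $R$ satisfies

$$
R(y,\mathbf t,u,i)=R(y\mid\mathbf t)\,R(\mathbf t,u,i).
$$

Now $R(\cdot\mid I=0)=P$ and $R(\cdot\mid I=1)=P_x$. Taking $i=0$ and summing over $u$ gives $R(y\mid\mathbf t)=P(y\mid\mathbf t)$. Taking $i=1$ then gives the claim. $\blacksquare$

*Proof of Lemma 2.* (a) Suppose that a path $U\to V\cdots Y$ is active given $\mathbf B$. Here $V\ne Y$, since $V\in\mathbf C^*$. Following the arrows along the path from $V$, we reach either $Y$ or a collider, and a collider is in $\mathbf B$ or has a descendant there. In both cases $V$ precedes $Y$. So $V\in\mathbf B$, and $V$ must itself be a collider. The next node is therefore a parent of $V$ other than $U$. As $\mathcal G$ is quasi-Markovian, that node is endogenous. It is thus a non-collider in $\mathbf B$, and it blocks the path.

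(b) A path violating (i) starts with an edge into $X$. If it visits $U$, keep its part from $U$ to $Y_t$. Otherwise prefix the edge $U\to X$, which makes $X$ a collider. Either path is active in $\mathcal G$ given $\mathbf S_t\cup\{X\}$, violating (ii). $\blacksquare$

*Proof of Theorem 1.* In C4, $X$ precedes $Y_t$. By Lemma 2, we may therefore take $\mathbf S_t$ to be all endogenous predecessors of $Y_t$ other than $X$. For any choice, every member of $\mathbf Y_{t+1}$ precedes $Y_t$, so the algorithm stops and uses C1 at most once. Only C1 mentions $p$. Thus $L$ is linear, a constant $c$ being written as $c\sum_u p(u)$.

Fix a compatible model, and let $p$ be its distribution of $U$. We claim that at every step

$$
P_x(y_t,\mathbf y_{t+1})=k_t\,P_x(\mathbf y_{t+1}).\tag{6}
$$

- In C1, the variables in $\mathbf Y_{t+1}$ precede $U$. They are functions of the other exogenous variables, and hence independent of $U$.
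- In C2, the variables in $\mathbf Y_t$ precede $X$. The intervention does not change them, so (6) is the chain rule for $P$.
- In C3, (6) is the structural equation of $Y_t$, whose parents all lie in $\mathbf Y_{t+1}\cup\{X\}$.
- In C4, apply Lemma 1 with $\mathbf t=(x,\mathbf s_t)$, as (ii) permits. Since $X=x$ holds surely under $P_x$, we get $P_x(y_t,\mathbf s_t,u)=k_tP_x(\mathbf s_t,u)$. This is (6) if $\mathbf Y_{t+1}=\mathbf S_t\cup\{U\}$. Otherwise $\mathbf Y_{t+1}=\mathbf S_t$, and we sum over $u$.

Summing (6) over $\mathbf z_t$ gives (5), so $L(p)=P_x(\mathbf y)$. As the model ranges over the compatible ones, $p$ ranges over exactly $\mathcal P$ (Section 3). $\blacksquare$

### 4.1 Bonus: Three rules and several interventions

Arroyo et al. remark that their results extend to several interventions in one c-component. Our argument covers this setting, and it allows a simpler algorithm that needs neither C2, nor test (i), nor Expression (4).

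Let $\mathbf X\subseteq\mathbf C^*$ be disjoint from $\mathbf Y$, and fix *any* topological order. Use the following rules, with the variables in $\mathbf X$ always set to $\mathbf x$.

1. If $Y_t=U$, apply C1.
2. If $Y_t\in\mathbf C^*$, take $\mathbf Z_t$ and $k_t$ as in C3, with $\mathbf X$ in place of $\{X\}$.
3. Otherwise choose a set $\mathbf T_t\supseteq\mathbf Y_t\setminus\{Y_t,U\}$ of endogenous predecessors that d-separates $Y_t$ from $U$. Take $\mathbf Z_t=\mathbf T_t\setminus(\mathbf Y_t\cup\mathbf X)$ and $k_t=\widehat P(y_t\mid\mathbf t_t)$.

**Corollary 1.** *This algorithm produces a linear objective whose extrema over $\mathcal P$ are the tight bounds for $P_{\mathbf x}(\mathbf y)$.*

*Proof.* Every variable in $\mathbf X$ is a child of $U$, so one coin can switch all their mechanisms without changing the graph. Lemma 1 therefore holds for $P_{\mathbf x}$, and it gives (6) for the third rule. Lemma 2(a) supplies $\mathbf T_t$. The arguments for C1, C3, termination, linearity and tightness are unchanged. $\blacksquare$

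## 5 Conclusion

We have proved the theorem of Arroyo et al. from a single conditional independence in the original graph, without do-calculus or moralization. The proof covers every admissible choice of separating sets and all finite-valued variables. It also removes one test from the algorithm and leads to a three-rule variant.

The set of all predecessors shows that the algorithm can always proceed, but it need not give a short objective. Future work could study how to choose the separating sets so as to minimize the size of $L$.

# Supplementary Material

## A Additional Details about Equation (2)

We reproduce the standard argument for Tian's identity. Let $V_1,\dots,V_n$ be the topological order that defines the sets $\mathbf W_V$. Define $Q^i_{\mathbf C}$ as in (1), but with the product restricted to $\mathbf C\cap\{V_1,\dots,V_i\}$. Then $Q^0_{\mathbf C}=1$ and $Q^n_{\mathbf C}=Q_{\mathbf C}$. Applying (1) to the first $i$ variables gives $P(v_1,\dots,v_i)=\prod_{\mathbf C}Q^i_{\mathbf C}$.

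If $V_i\notin\mathbf C$, then $Q^i_{\mathbf C}=Q^{i-1}_{\mathbf C}$. If $V_i\in\mathbf C$, the other factors do not change at step $i$, so

$$
P(v_1,\dots,v_i)=Q^i_{\mathbf C}\,h,\qquad P(v_1,\dots,v_{i-1})=Q^{i-1}_{\mathbf C}\,h
$$

for a common function $h$ of $v_1,\dots,v_{i-1}$. Neither $Q^i_{\mathbf C}$ nor $Q^{i-1}_{\mathbf C}$ involves a predecessor of $V_i$ outside $\mathbf W_{V_i}$. Sum both equations over those predecessors and divide, using $P(\mathbf w_{V_i})>0$. This gives $Q^i_{\mathbf C}=P(v_i\mid\mathbf w_{V_i})\,Q^{i-1}_{\mathbf C}$, and (2) follows by induction on $i$. $\blacksquare$
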